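# STABLE STATES OF A CONTROLLED ELLIPTIC EQUATION WITH CRITICAL EXPONENT: A DICHOTOMY AT DIMENSION SIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stable solutions of $-\Delta y=|y|^{4/(N-2)}y+u$ with zero boundary values in a smooth bounded domain, for controls $u$ of arbitrary size and sign. For $3\le N\le6$ a control has at most one stable state. It depends on the control with Hölder exponent $1/3$ on bounded sets, and this exponent is sharp. For $N\ge7$ every nonempty compact subset of the line is homeomorphic to the set of stable states of some smooth control, and no other nonempty topological type occurs.

**Key words and phrases:** Stable solution, control-to-state map, critical exponent, sign-changing control, hysteresis.

## 1 INTRODUCTION

We ask how far a control-to-state map can be defined for the system

$$-\Delta y=f(y)+u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0. \tag{1.1}$$

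Here $\Omega\subset\mathbb R^N$, $N\ge3$, is bounded, connected and smooth, and

$$f(s)=|s|^{\alpha}s,\qquad \alpha=p-1,\qquad p=\frac{N+2}{N-2}.$$

Write $\|y\|=\|\nabla y\|_{L^2}$, let $\|\cdot\|_{-1}$ be the dual norm, and set

$$A(y)=-\Delta y-f(y),\qquad Q_V(\xi)=\int_\Omega\big(|\nabla\xi|^2-V\xi^2\big).$$

A function $y\in H_0^1(\Omega)$ is *stable* if $Q_{f'(y)}\ge0$ on $H_0^1(\Omega)$. A stable function is *strictly stable* if this form is coercive, and *degenerate* otherwise. For $u\in H^{-1}(\Omega)$ let

$$\Sigma(u)=\{y\in H_0^1(\Omega)\mid A(y)=u,\ y\text{ is stable}\}.$$

Wang [11] studies optimal control of (1.1) for small controls $u\ge0$, taking the minimal positive solution as the state. His analysis rests on the stability of that solution and on a Lipschitz estimate for ordered controls. When $u$ changes sign there may be no positive solution, but stability still makes sense. For a cost functional $L$, the corresponding problem is

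$$(\mathbf P)\qquad \inf L(y,u)\quad\text{over admissible }u\text{ and }y\in\Sigma(u).$$

Does stability determine the state, so that (P) is a problem in $u$ alone? The answer depends only on the dimension.

- For $3\le N\le6$, the set $\Sigma(u)$ has at most one element. This element satisfies a $1/3$-Hölder estimate whose constant does not depend on $\Omega$, and the exponent is sharp in every domain (Theorem 3.1).
- For $N\ge7$, the stable states along a segment of smooth controls can be made to follow a prescribed smooth bifurcation diagram exactly (Theorem 5.1). In particular, the nonempty sets $\Sigma(u)$ are, up to homeomorphism, precisely the nonempty compact subsets of $\mathbb R$, and no continuous choice of a stable state exists (Corollary 5.1).

For small $u$ of either sign, Tarantello [9] obtained a locally minimizing solution of (1.1). Uniqueness of stable solutions for strictly convex nonlinearities is classical (cf. [5]), but it does not cover the odd function $f$. For control problems posed without a single-valued state map, see Vexler [10].

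The closest work we know is that of Calanchi, Tomei and Zaccur [4]. For a class of smooth nonconvex nonlinearities they find a right-hand side with at least four solutions. They also prove an alternative: either there is a cusp, or some arcs are mapped to points. Ruf [8] studied cusps for a cubic nonlinearity. We take the reduction to curves from Berger and Podolak [1]. The use of the functional $\int f''(y)\varphi^3$, and the idea of finding a zero of it by balancing signs, are as in [4]. To our knowledge, the threshold $N=6$, the global Hölder estimate and the exact prescription of all stable states are new.

## 2 THE STABLE STATES

**Lemma 2.1** *If $y\in\Sigma(u)$, then $\|y\|\le\frac p{p-1}\|u\|_{-1}$. If $u_n\to u$ in $H^{-1}$ and $y_n\in\Sigma(u_n)$, then a subsequence of $y_n$ converges in $H_0^1$ to an element of $\Sigma(u)$.*

Proof: Stability gives $p\int|y|^{p+1}\le\|y\|^2$. Testing (1.1) with $y$ then gives the bound.

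We may thus assume $y_n\to y$ weakly and a.e. Then $A(y)=u$, and $y$ is stable by Fatou's lemma. Put $v_n=y_n-y$. The equations and the Brezis–Lieb lemma [3] give $\|v_n\|^2=\int|v_n|^{p+1}+o(1)$.

For every $\varepsilon>0$ we have $\big||y_n|^\alpha-|v_n|^\alpha\big|\le\varepsilon|v_n|^\alpha+C_\varepsilon|y|^\alpha$, and $\int|y|^\alpha v_n^2\to0$. So the stability of $y_n$, tested with $v_n$, gives $\|v_n\|^2\ge p\int|v_n|^{p+1}+o(1)$. Since $p>1$, we get $v_n\to0$. ∎

The next lemma is classical in substance (cf. [5]).

**Lemma 2.2** *If $u\ge0$, then $\Sigma(u)$ has at most one element, and that element is nonnegative. Every nonzero $u\ge0$ in $C^\infty(\bar\Omega)$ has a positive multiple with a degenerate stable state.*

Proof: Let $y\in\Sigma(u)$. Testing the equation and the stability inequality with $y^-$ gives
$$p\int(y^-)^{p+1}\le\|y^-\|^2\le\int(y^-)^{p+1},$$
so $y\ge0$. For $y_1,y_2\in\Sigma(u)$ and $w=(y_1-y_2)^+$,
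$$0\le Q_{f'(y_1)}(w)=\int\big[f(y_1)-f(y_2)-f'(y_1)w\big]w.$$
Strict convexity of $f$ on $[0,\infty)$ forces $w=0$. By symmetry $y_1=y_2$.

Let $(\mu_1,\psi_1)$ be the first Dirichlet eigenpair, with $\psi_1>0$. If $t\ge0$ and $y\in\Sigma(tu)$, then $t\int u\psi_1=\int(\mu_1y-y^p)\psi_1\le C$. By Lemma 2.1 there is a largest such $t$. By the implicit function theorem it is positive and its state is degenerate. ∎

We call $u_*$ *extremal* if $u_*\in C^\infty(\bar\Omega)$, $u_*\ge0$, and $u_*$ has a degenerate stable state $y_*$. Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. By [2], elliptic regularity and Hopf's lemma, $y_*\in C^2(\bar\Omega)\cap C^\infty(\Omega)$ and $y_*\asymp d$.

Let $Y$ be the space of Lipschitz functions on $\bar\Omega$ vanishing on $\partial\Omega$. Let $X$ be the space of functions with
$$\|V\|_X=\sup_x\int_\Omega|V(z)|\,|x-z|^{1-N}dz<\infty.$$
The Green function satisfies $|\nabla_x\Gamma(x,z)|\le C|x-z|^{1-N}$ (cf. [6]). Hence $\mathcal G=(-\Delta)^{-1}$ is bounded from $X$ to $Y$.

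Now let $y_*$ be any degenerate stable function and put $V_*=f'(y_*)$. The kernel of $Q_{V_*}$ is spanned by a function $\varphi_*>0$. Fix $e\in C_c^\infty(\Omega)$ with $e\ge0$ and $\int e\varphi_*=1$.

**Lemma 2.3** *(a) For $V$ near $V_*$ in $L^{N/2}$, the problem*
$$-\Delta\phi-V\phi=\kappa e,\qquad \int e\phi=1$$
*has a unique solution $(\phi[V],\kappa[V])\in H_0^1\times\mathbb R$, and $Q_V(\xi)\ge\kappa[V](\int e\xi)^2$. The form $Q_V$ is nonnegative if and only if $\kappa[V]\ge0$, and coercive if and only if $\kappa[V]>0$. Moreover,*
$$\kappa[V]-\kappa[\tilde V]=-\int(V-\tilde V)\,\phi[V]\,\phi[\tilde V]. \tag{2.1}$$

*(b) The map $(y,\lambda)\mapsto(A(y)-\lambda e,\int ey)$ is injective near $(y_*,0)$ in $H_0^1\times\mathbb R$.*

*(c) Let $y_*\in Y$. For uniformly bounded $V$ near $V_*$ in $X$, the map $V\mapsto\phi[V]$ is Lipschitz from $X$ to $Y$.*

*(d) Let $y_*\in Y$, and let $\bar y\in Y$ range over a uniformly bounded set with $\|f'(\bar y)-V_*\|_X$ small. There is $\sigma_0>0$, independent of $\bar y$, and a $C^1$ curve $z:[-\sigma_0,\sigma_0]\to Y$ with $z(0)=\bar y$ and*
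$$A(z(\sigma))=A(\bar y)+\Lambda(\sigma)e,\quad \int e\,(z(\sigma)-\bar y)=\sigma,\quad z'=\phi[f'(z)],\quad\Lambda'=\kappa[f'(z)].$$

Proof: The form $Q_{V_*}$, and hence $Q_V$, is coercive on $\{\int e\xi=0\}$. So $\phi[V]$ is the minimizer of $Q_V$ on $\{\int e\xi=1\}$, and
$$Q_V(\xi)=\kappa[V]\Big(\int e\xi\Big)^2+Q_V\Big(\xi-\phi[V]\int e\xi\Big).$$
Testing each of two equations with the solution of the other gives (2.1). This proves (a), and (b) follows from the inverse function theorem.

On $Y\times\mathbb R$, the operator
$$(\phi,\kappa)\mapsto\Big(\phi-\mathcal G(V\phi+\kappa e),\int e\phi\Big) \tag{2.2}$$
is a continuous affine function of $V\in X$. At $V_*$ it is an injective compact perturbation of the identity, so it is invertible nearby. This proves (c).

For (d), apply the inverse function theorem on $Y\times\mathbb R$ to
$$(v,\lambda)\mapsto\Big(v-\mathcal G\big(f(\bar y+v)-f(\bar y)+\lambda e\big),\int ev\Big).$$
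On a ball of fixed radius, its derivative is uniformly close to (2.2) with $V=V_*$. ∎

**Theorem 2.1** *For $N\ge3$ and $u\in H^{-1}(\Omega)$, the set $\Sigma(u)\subset H_0^1(\Omega)$ is homeomorphic to a compact, possibly empty, subset of $\mathbb R$.*

Proof: The set is compact by Lemma 2.1. Fix a nonzero $e\ge0$ in $C_c^\infty(\Omega)$ and put $\pi(y)=\int ey$. Strictly stable states are isolated, so $\pi$ is locally injective on $\Sigma(u)$ by Lemma 2.3(b). By compactness there are $r,\varepsilon>0$ such that, on $\Sigma(u)$,

- $\pi(y)\ne\pi(y')$ when $0<\|y-y'\|\le2r$;
- $|\pi(y)-\pi(y')|\ge\varepsilon$ when $r\le\|y-y'\|\le2r$.

Call $y,y'$ adjacent if $\|y-y'\|<r$ and $|\pi(y)-\pi(y')|<\varepsilon$. Chains of adjacent points divide $\Sigma(u)$ into finitely many open and closed classes.

Along a shortest chain between two distinct points, $\pi$ is strictly monotone. Indeed, the two neighbours of an interior extremum would be adjacent, and the chain could be shortened. So $\pi$ is injective on each class. Adding a suitable constant on each class gives a continuous injection into $\mathbb R$. ∎

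## 3 UNIQUENESS IN LOW DIMENSIONS

**Theorem 3.1** *Let $3\le N\le6$. If $u_i\in H^{-1}(\Omega)$ and $y_i\in\Sigma(u_i)$ for $i=1,2$, then*
$$\|y_1-y_2\|\le C_N\big(\|u_1\|_{-1}+\|u_2\|_{-1}\big)^{2/3}\,\|u_1-u_2\|_{-1}^{1/3}, \tag{3.1}$$
*where $C_N$ depends only on $N$. In particular, a control has at most one stable state. In no domain can the exponent $1/3$ be increased, even for uniformly bounded controls with $u_1-u_2$ measured in $L^\infty$.*

Proof: For $a\ne b$ put
$$q=\frac{f(a)-f(b)}{a-b},\qquad D=\frac{f'(a)+f'(b)}2-q,\qquad P=(a+b)\,\frac{f'(a)-f'(b)}{a-b}.$$
These functions extend continuously to $\mathbb R^2\setminus\{0\}$ and are homogeneous of degree $\alpha$. Since $\alpha\ge1$, the function $f'$ is convex, so $D\ge0$. Also $P>0$ except where $a=-b$, and there $P=0<D$. Hence $q\le C(D+P)$.

Evaluate these functions at $(y_1,y_2)$. Set
$$w=y_1-y_2,\quad Q_i=Q_{f'(y_i)},\quad m=\|u_1-u_2\|_{-1}\|w\|,\quad U=\|u_1\|_{-1}+\|u_2\|_{-1}.$$
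Subtracting the equations gives
$$\|w\|^2-\int qw^2=\tfrac12Q_1(w)+\tfrac12Q_2(w)+\int Dw^2=\langle u_1-u_2,w\rangle\le m.$$
Thus $Q_i(w)\le2m$ and $\int Dw^2\le m$. The Cauchy–Schwarz inequality for the nonnegative forms $Q_i$ and Lemma 2.1 yield
$$\int Pw^2=Q_2(w,y_1+y_2)-Q_1(w,y_1+y_2)\le CU\sqrt m.$$
Since $m\le CU^2$, we obtain $\|w\|^2\le C(m+U\sqrt m)\le CU\sqrt m$. This is (3.1).

For sharpness let $l_\theta=\cos\theta+x_1\sin\theta$. Choose $c_\theta>0$ so that $y^\theta=c_\theta l_\theta\psi_1$ is degenerate stable, and let $\varphi^\theta>0$ be its normalized null function. The integral $\int f''(y^\theta)(\varphi^\theta)^3$ is continuous in $\theta$ and has opposite signs at $0$ and $\pi$. Let $y_*=y^\theta$ correspond to a zero of it, and apply Lemma 2.3(d) with $\bar y=y_*$.

Since $f'$ is locally Lipschitz, $z'(\sigma)=\varphi_*+O(\sigma)$ in $Y$. Also $|z-y_*|\le C|\sigma|\psi_1$. So the remainder $|f'(z)-f'(y_*)-f''(y_*)(z-y_*)|$ is at most

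- $C\sigma^2$ if $N=3,4$;
- $C\sigma^2|l_\theta|^{-2/3}$ if $N=5$;
- $C|\sigma|\mathbf 1_{\{|l_\theta|\le C|\sigma|\}}$ if $N=6$.

In each case its integral is $O(\sigma^2)$. By (2.1),
$$\Lambda'(\sigma)=-\sigma\int f''(y_*)\varphi_*^3+O(\sigma^2)=O(\sigma^2).$$
Lemma 2.3(a) now gives $Q_{f'(z)}(\xi)\ge-C\sigma^2\|\xi\|^2$. With $c=(1+C\sigma^2)^{-1/\alpha}$, both $cz(\sigma)$ and $cy_*$ are therefore stable. Their distance is comparable to $|\sigma|$. Their controls are uniformly bounded and differ by
$$c\Lambda(\sigma)e+(c-c^p)\big(f(z)-f(y_*)\big),$$
which is $O(|\sigma|^3)$ in $L^\infty$. ∎

## 4 A ONE-DIMENSIONAL MODEL

From now on $N\ge7$, so $0<\alpha<1$. Put
$$K(t)=f''(t)=p\alpha\,|t|^{\alpha-1}\operatorname{sgn}t.$$
This kernel belongs to $L^1+L^\infty$ and tends to zero at infinity.

For real $k>0$, the symbol $C^k$ now denotes $C^{j,\beta}$, where $k=j+\beta$ and $0<\beta\le1$. We let $C^0$ denote the bounded functions.

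**Lemma 4.1** *Given $w_*>0$, there are $s_-<0<s_+$ and a function $\rho_0$, positive and analytic on $[s_-,s_+]$ and zero elsewhere, with the following property. The solution of*
$$-G_0''=w_*+K*\rho_0,\qquad G_0(0)=G_0'(0)=0$$
*is smooth on $(s_-,s_+)$, is negative on $\mathbb R\setminus\{0\}$, and is $O(t^4)$ at $0$.*

Proof: The function $K*e^{-s^2}$ is continuous, odd and nonzero, and it vanishes at infinity. It is the uniform limit of $K*(e^{-s^2}\mathbf 1_{[-n,n]})$. For large $n$ the latter function therefore attains a negative global minimum inside $(-n,n)$.

Translate this minimum to $0$ and multiply the density by a constant so that the minimum is $-w_*$. Then $w_*+K*\rho_0$ is nonnegative and vanishes at $0$. It is analytic on $(s_-,s_+)$, and it is not identically zero there because its value at $s_+$ exceeds $w_*$. The assertions follow. ∎

Fix an open interval $J\ni0$ with $\bar J\subset(s_-,s_+)$, and a cutoff $\chi\in C_c^\infty(J)$ equal to $1$ near $0$. Put $\mu=(1-\alpha)/2$.

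**Lemma 4.2** *There is a multiple $W$ of $|t|^{-\alpha}$ with the following property. Let $\ell$ be small, let $g$ be Lipschitz with support in $[-2\ell,2\ell]$, and put $\nu_g=\chi\cdot(W*g)$. Then*
$$K*\nu_g'=g+Sg,\qquad \|Sg\|_{C^j(\mathbb R)}\le C_j\|g\|_{L^1}\quad\text{for all }j,$$
*with $C_j$ independent of $\ell$. Also $\|\nu_g\|_{C^{k+\mu}}\le C_k\|g\|_{C^k}$ for $k\ge1$.*

Proof: The Fourier transforms of $K$ and $|t|^{-\alpha}$ are nonzero multiples of $|\xi|^{-\alpha}\operatorname{sgn}\xi$ and $|\xi|^{\alpha-1}$. So $W$ can be normalized to give $K*(W*g)'=g$. Then $Sg=K*((\chi-1)W*g)'$. The second factor and each of its derivatives are bounded by $C_j\|g\|_{L^1}(1+|t|)^{-1-\alpha}$, which gives the estimate for $S$. The last assertion holds because $W*$ is a Riesz potential of order $1-\alpha>\mu$. ∎

Let $I=[-\ell,\ell]$. Take a smooth cutoff $\chi_0$ equal to $1$ on $I$, supported in $[-2\ell,2\ell]$, with $|\chi_0'|\le2/\ell$. Since $\|g\|_{L^1}\le4\ell^2\operatorname{Lip}g$, we can fix $\ell$ so small that $\chi=1$ on $[-2\ell,2\ell]$ and
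$$\operatorname{Lip}(\chi_0Sg)\le\tfrac12\operatorname{Lip}g. \tag{4.1}$$

## 5 PRESCRIBED STABLE STATES IN HIGH DIMENSIONS

**Theorem 5.1** *Let $N\ge7$, let $u_*$ be an extremal control, and let $\omega\Subset\Omega$ be a ball. Let $\gamma\in C^\infty[0,1]$ satisfy $\gamma(0)<0$ and $\gamma(1)<0$. Then there exist*

- *a control $u\in u_*+C_c^\infty(\omega)$ and a nonzero $v\ge0$ in $C_c^\infty(\omega)$, with $\|u-u_*\|_{-1}+\|v\|_\infty$ as small as we please, and*
- *a continuous arc $s\mapsto y^s$ from $[0,1]$ to $H_0^1(\Omega)$, strictly increasing at every point of $\Omega$,*

*such that $A(y^s)=u+\gamma(s)v$ and*
$$\Sigma(u+\lambda v)=\{y^s\mid\gamma(s)=\lambda,\ \gamma'(s)\ge0\}\qquad(0\le\lambda\le1). \tag{5.1}$$
*The function $y^s$ is strictly stable if and only if $\gamma'(s)>0$.*

The idea is to make the state negative in a tiny ball. Along the arc this ball shrinks, at a rate $\rho$ which we are free to choose. Its contribution to the second derivative of the diagram is essentially $-K*\rho$, and Lemma 4.2 inverts this operator.

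Proof: Let $y_*$ be the stable state of $u_*$, and let $\omega$ be centred at $0$. Normalize $\varphi_*(0)=1$, and take $e$ supported in $\omega\setminus\{0\}$. Note that $\varphi_*\in Y\cap C^\infty(\Omega)$ and $\varphi_*\asymp d$. Put
$$w_*=\int f''(y_*)\varphi_*^3>0,\qquad c_*=\int f''(y_*)\,e\,\varphi_*^2>0,$$
and use the objects of §4 with this $w_*$.

Let $\theta>0$ be a small constant, to be fixed in Step 4. Extend $\gamma$ smoothly to $\mathbb R$ so that it is negative outside $(0,1)$. Let $\beta\in C_c^\infty(\mathbb R;[0,1])$ equal $1$ on $[0,1]$, and put
$$G(t)=\big(1-\beta(t/\ell_1)\big)G_0(t)+\ell_1^4\,\beta(t/\ell_1)\,\gamma(t/\ell_1).$$
Then $G<0$ outside $(0,\ell_1)$. Since $G_0=O(t^4)$, we can fix $\ell_1$ so small that $G-G_0$ is supported in $I$ and its derivatives up to order three are at most $\theta/4$ in absolute value.

Finally, let $\delta\to0$ and define $\varepsilon$ by
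$$\varepsilon^{1-\alpha}=\delta^N.$$

**Step 1. The ansatz.** Let $\mathcal B$ be the set of triples $(\psi,g,a)$ such that

- $\psi=\psi_t(x)$ is defined on $\mathbb R\times\bar\Omega$, has Lipschitz constant at most $\delta^{1/2}$, and vanishes when $t\notin J$ or $x\in\partial\Omega$;
- $g$ is supported in $[-2\ell,2\ell]$ and $\operatorname{Lip}g\le\theta$;
- $a\in[-\delta,\delta]$.

This set is convex and compact in the supremum norm. The estimates in Steps 1–3 are uniform on $\mathcal B$.

Put $\rho=\rho_0+\nu_g'$. For small $\theta$ we have $\rho\asymp1$ on $[s_-,s_+]$. Define the decreasing function $R:[s_-,s_+]\to[r_1,r_2]$ by
$$|B_{R(t)}|=1+\int_t^{s_+}\rho.$$
Outside $J$ it does not depend on $g$. Extend $R^{-1}$ smoothly past $r_1$ and $r_2$, independently of $g$, to a nonincreasing function $\tau_0$ on $[0,\infty)$ that is constant near $0$ and on $[2r_2,\infty)$. Set
$$\tau(x)=\tau_0(|x|/\delta),\qquad\mathcal N=\{\delta r_1\le|x|\le\delta r_2\},\qquad B=B_{2\delta r_2}.$$
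The image of Lebesgue measure on $\mathcal N$ under $\tau$ is $\delta^N\rho(s)\,ds$.

Fix a smooth radial function $\eta(\xi)$ that is negative for $|\xi|<r_1$, zero for $r_1\le|\xi|\le r_2$, positive for $|\xi|>r_2$, and equal to $1$ for $|\xi|\ge2r_2$. Fix $\zeta\in C_c^\infty(\omega)$ equal to $1$ near $0$. With $\tilde\varphi_s=\varphi_*+\psi_s$, define for $t\in J$
$$y_t=\eta(x/\delta)\,y_*+ae+\varepsilon\zeta\int_{\tau(x)}^0\tilde\varphi_s\,ds+\varepsilon\int_0^t\tilde\varphi_s\,ds. \tag{5.2}$$

In $B$ this equals $\eta(x/\delta)y_*+\varepsilon\int_\tau^t\tilde\varphi_s\,ds$, and these two terms never have opposite signs. Hence
$$|y_t|\ge c\big(|\eta(x/\delta)|+\varepsilon|t-\tau|\big)\ \text{ in }B,\qquad |y_t-y_*|\le C\delta\,d\ \text{ outside }B. \tag{5.3}$$
Here $|t-\tau|\ge c$ outside $\mathcal N$. The zero set of $y_t$ in $\Omega$ is exactly the sphere $|x|=\delta R(t)$.

The potentials $V_t=f'(y_t)$ are uniformly bounded, and $\|V_t-V_*\|_X\le C\delta$. The derivative $\partial_tV_t=\varepsilon f''(y_t)\tilde\varphi_t$ is bounded by $C\varepsilon^\alpha|t-\tau|^{\alpha-1}$ in $B$ and by $C\varepsilon$ elsewhere.

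The distance to a compact smooth hypersurface, raised to the power $\alpha-1$, belongs to $X$, because its integral over a ball of radius $r$ is $O(r^{N-1+\alpha})$. By scaling, $\|\partial_tV_t\|_X\le C\delta$. Put $\phi_t=\phi[V_t]$ and $\kappa(t)=\kappa[V_t]$. Lemma 2.3(c) gives
$$\|\phi_t-\varphi_*\|_Y\le C\delta,\qquad\|\phi_t-\phi_s\|_Y\le C\delta|t-s|. \tag{5.4}$$

By uniform integrability, $t\mapsto V_t$ is continuously differentiable in $L^1$. So (2.1) gives
$$\kappa(0)=-c_*a+O(\delta^2),\qquad\kappa'(t)=-\varepsilon H(t),\qquad H(t):=\int_\Omega f''(y_t)\,\tilde\varphi_t\,\phi_t^2. \tag{5.5}$$

**Step 2. Reduction to the model.** We claim that
$$H=w_*+K*\rho+E=-G_0''+g+Sg+E,\qquad\|E\|_{C^{0,1}(J)}\to0. \tag{5.6}$$
We split the integral defining $H$ into three parts.

Outside $B$ we use (5.3), (5.4) and the bound $|\partial_t\psi|\le\delta^{1/2}$. The integrand converges uniformly to $f''(y_*)\varphi_*^3$, and its $t$-derivative is $O(\delta^{1/2})$.

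In $B\setminus\mathcal N$, the integrand and its $t$-derivative are bounded by $C(|\eta(x/\delta)|+\varepsilon)^{\alpha-1}$. The integral of this bound is
$$C\int_{B_{2r_2}\cap\{\eta\ne0\}}\Big(\frac\varepsilon{|\eta|+\varepsilon}\Big)^{1-\alpha}d\xi,$$
which tends to zero by dominated convergence.

In $\mathcal N$ write $x=\delta R(s)\vartheta$ with $|\vartheta|=1$. Then $y_t=\varepsilon(t-s)\bar\varphi$, where $\bar\varphi=\int_0^1\tilde\varphi_{s+\lambda(t-s)}(x)\,d\lambda$. Let $\Theta(t,s)$ be the mean over $\vartheta$ of $\bar\varphi^{\alpha-1}\tilde\varphi_t\phi_t^2$. Then $\|\Theta-1\|_{C^{0,1}}\le C\delta^{1/2}$, and the contribution of $\mathcal N$ is
$$\Theta(t,t)\,(K*\rho)(t)+\int K(t-s)\big[\Theta(t,s)-\Theta(t,t)\big]\rho(s)\,ds.$$
By Lemma 4.2, $K*\rho$ is bounded in $C^{0,1}(J)$. The last integrand and its $t$-derivative are $O(\delta^{1/2}|t-s|^{\alpha-1})$. This proves (5.6).

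**Step 3. The fixed point.** Map $(\psi,g,a)$ to
$$\hat\psi_t=\chi(t)(\phi_t-\varphi_*),\qquad\hat g=\chi_0\,(g-G''-H),\qquad\hat a=a+\frac{\kappa(0)-\varepsilon G'(0)}{c_*}.$$
By (5.6), $\hat g=\chi_0(G_0''-G''-Sg-E)$. So (4.1) gives $\operatorname{Lip}\hat g\le\theta/4+\theta/2+o(1)$. Together with (5.4) and (5.5), this shows that $\mathcal B$ is mapped into itself for small $\delta$.

The map is continuous. Indeed, uniform convergence of triples implies uniform convergence of $\tau$, $y_t$, $V_t$, $\phi_t$ and $\kappa$. The functions $H=-\kappa'/\varepsilon$ are bounded in $C^{0,1}(J)$, so they converge uniformly too.

Schauder's theorem gives a fixed point. For $t\in I$ it satisfies $\tilde\varphi_t=\phi_t$, $H=-G''$ and $\kappa=\varepsilon G'$. Consequently
$$\partial_ty_t=\varepsilon\phi_t>0,\qquad \partial_tA(y_t)=\varepsilon^2G'(t)e.$$
There is thus a single $u$ with
$$A(y_t)=u+\varepsilon^2G(t)e\qquad(t\in I). \tag{5.7}$$

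By (5.2), $y_0=y_*$ outside a compact subset of $\omega$, and $y_0\to y_*$ in $H_0^1$. Hence $u-u_*$ is compactly supported in $\omega$ and tends to zero in $H^{-1}$. Put
$$v=\varepsilon^2\ell_1^4\,e,\qquad y^s=y_{\ell_1s}.$$
Then $A(y^s)=u+\gamma(s)v$. By Lemma 2.3(a), $y^s$ is stable exactly when $\gamma'(s)\ge0$, and strictly stable exactly when $\gamma'(s)>0$.

**Step 4. There are no other stable states.** Apply Lemma 2.3(d) with $\bar y=y_0$. Decrease $\sigma_0$, independently of $\delta$, so that $\frac12\varphi_*\le z'\le2\varphi_*$ in $\Omega$ and $z\asymp d$ outside $B$. For $|t|\le\sigma_0/\varepsilon$ write
$$z_t=z(\varepsilon t),\qquad A(z_t)=u+\varepsilon^2\tilde G(t)e.$$
By Lemma 2.3(b), $z_t=y_t$ and $\tilde G=G$ on $I$.

By Lemmas 2.1 and 2.2, the elements of $\Sigma(u+\lambda v)$, $0\le\lambda\le1$, converge uniformly to $y_*$ in $H_0^1$ as $\delta\to0$. By Lemma 2.3(b), each of them is some $z_t$ with $\tilde G(t)=\lambda\ell_1^4\ge0$. So (5.1) follows if $\tilde G<0$ outside $I$.

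By (2.1),
$$\tilde G'(t)=G'(0)-\frac1\varepsilon\int_\Omega\big(f'(z_t)-f'(z_0)\big)\,z'(\varepsilon t)\,z'(0). \tag{5.8}$$
The integral over $\Omega\setminus B$ has the sign of $t$ and is at least $c\varepsilon|t|$ in absolute value. The integral over $B$ is at most $C\delta^N(\varepsilon|t|)^\alpha=C\varepsilon|t|^\alpha$ in absolute value. Since $\alpha<1$, there is $T>\ell$, independent of $\theta$ and of small $\delta$, such that $t\tilde G'(t)<0$ for $|t|\ge T$.

For $|t|\le T$ we evaluate the last term of (5.8), without its minus sign, on the three regions of Step 2.

- The region $\Omega\setminus B$ contributes $w_*t+o(1)$.
- In $\mathcal N$ we have $z_t/\varepsilon=t-\tau+o(1)$. The contribution is $\int(f'(t-s)-f'(-s))\rho(s)\,ds+o(1)$.
- In $B\setminus\mathcal N$ use the variable $\xi=x/\delta$. The difference $f'(z_t/\varepsilon)-f'(z_0/\varepsilon)$ is bounded. It tends to zero pointwise, since $|z_0|/\varepsilon\to\infty$ and $|z_t-z_0|/\varepsilon\le CT$. The contribution is $o(1)$.

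Therefore
$$\tilde G'(t)=G'(0)+G_0'(t)-\int_0^t(g+Sg)+o(1),$$
and $|\tilde G-G_0|\le C_T\theta+o(1)$ on $[-T,T]$. Now fix $\theta$ so that also
$$C_T\theta<\min_{\ell\le|t|\le T}|G_0(t)|.$$
For small $\delta$ we then have $\tilde G<0$ outside $I$, which proves (5.1).

**Step 5. The control is smooth.** Fix a small $\delta$; constants may now depend on it. We will differentiate along flows that move with the nodal sphere.

On the open set $\{x\in\Omega\mid\tau(x)\notin\bar J\}$, the function $\tau$ is smooth and $y_t$ is locally bounded away from zero. Alternating (5.2) with interior Schauder estimates for $\phi_t$ shows that $\phi_t$, $\psi_t$ and $y_t$ are smooth in $x$ there, uniformly in $t$. Hence
$$y_t=y^\sharp+\varepsilon(t-\tau)\varphi_*+\varepsilon\int_\tau^t\psi_s\,ds, \tag{5.9}$$
where $y^\sharp\in C^\infty(\Omega)$ is bounded and vanishes on $\mathcal N$.

Let $M(r)=\tau_0(r/\delta)$, $m=M'$ and $J^*=\delta R(J)$. We use the nodal radius $r\in J^*$ as the parameter, so that $t=M(r)$, and write $y(r,x)$, $\phi(r,x)$ and so on.

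Call $b\in C_c^\infty(\Omega;\mathbb R^N)$ *admissible* if $b\cdot x=|x|$ near $\mathcal N$. Its flow $\Phi_h$ satisfies $|\Phi_hx|=|x|+h$ near $\mathcal N$ for small $h$. Put
$$F^h(r,x)=F(r+h,\Phi_hx).$$
We write $F\in\mathcal C^k$ if, for every admissible $b$, the functions $h\mapsto F^h(r,x)$ are bounded in $C^k$ near $h=0$, uniformly in $x\in\Omega$ and locally uniformly in $r\in J^*$. Consider the statement
$$(*_k)\qquad M\in C^{k+1},\qquad\psi,\ \nabla\psi\in\mathcal C^k.$$
It holds for $k=0$. We show that $(*_k)$ implies $(*_{k+\mu})$.

We use two standard Hölder estimates on a fixed interval (cf. [7, Appendix A]):
$$\|v_1v_2\|_k\le C\big(\|v_1\|_k\|v_2\|_0+\|v_1\|_0\|v_2\|_k\big),\qquad\|\Psi(v_1)\|_k\le C\big(1+\|v_1\|_k\big). \tag{5.10}$$
In the second one, $v_1$ takes values in a fixed compact box near which $\Psi$ is smooth.

*(i) The function $y$ belongs to $\mathcal C^{k+1}$.* For $F$ vanishing when $r$ is outside a compact subset of $J^*$, put $\mathcal IF=\int_{|x|}^rF(s,x)\,ds$. Then $(\mathcal IF)^h=\mathcal I(F^h)$, so $\mathcal I$ preserves $\mathcal C^k$. The integral in (5.9) is $\mathcal I(m\psi)$, and
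$$\partial_h\big(\mathcal I(m\psi)\big)^h=\Big[m(r)\psi(r,x)-m(|x|)\psi(|x|,x)+\mathcal I(m\,b\cdot\nabla\psi)\Big]^h.$$
The bracket belongs to $\mathcal C^k$. The other terms of (5.9) belong to $\mathcal C^{k+1}$ because $M\in C^{k+1}$.

*(ii) The functions $\phi,\nabla\phi,\psi,\nabla\psi$ belong to $\mathcal C^{k+1}$.* Let $d_r(x)=\operatorname{dist}(x,\partial B_r\cup\partial\Omega)$. Then $|y^h(r,x)|\asymp d_r(x)$, and the sign of $y^h$ does not depend on $h$. Applying (5.10) to $|y^h|/d_r$ gives
$$\|h\mapsto V^h(r,x)\|_{k+1}\le Cd_r(x)^{\alpha-1}.$$
The right side is bounded in $X$. So $h\mapsto V^h(r,\cdot)$ is of class $C^{k+1}$ with values in $X$.

The pull-back of $\mathcal G$ by $\Phi_h$ has kernel $\Gamma(\Phi_hx,\Phi_hz)\det D\Phi_h(z)$, and
$$\big|\partial_h^j\nabla_x[\Gamma(\Phi_hx,\Phi_hz)]\big|\le C_j|x-z|^{1-N}.$$
For the Newtonian part of $\Gamma$, this follows from $\partial_h^j(\Phi_hx-\Phi_hz)=O(|x-z|)$. The regular part is smooth when $x$ or $z$ lies near $\operatorname{supp}b$, and otherwise nothing depends on $h$. So the pull-back is a smooth function of $h$ with values in $\mathcal L(X,Y)$.

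The pull-back of (2.2) is thus a $C^{k+1}$ family of invertible operators. Hence $h\mapsto\phi^h(r,\cdot)$ is of class $C^{k+1}$ with values in $Y$. Since $\psi=\chi(M(r))(\phi-\varphi_*)$, claim (ii) follows.

*(iii) The function $H-\Theta(t,t)\,K*\rho$ is locally of class $C^{k+1}$ on $J$.* It suffices to prove this in the variable $r$. Take $b=x/|x|$ near $\mathcal N$. Let $\tilde\varphi^0$ and $\phi^0$ be the values of $\tilde\varphi$ and $\phi$ at $(r,rx/|x|)$, and set
$$y^0=\varepsilon\big(M(r)-M(|x|)\big)\tilde\varphi^0,\qquad F=f''(y)\tilde\varphi\phi^2,\qquad F_0=f''(y^0)\tilde\varphi^0(\phi^0)^2\mathbf 1_{\mathcal N}.$$
The function in question is $\int(F-F_0)\,dx$. Split this integral with a smooth cutoff in $|x|-r$ that equals $1$ near $0$ and has small support.

First consider the part away from the sphere. The integral of $F_0$ is of class $C^{k+1}$, as one sees with $x$ held fixed. For $F$, substitute $\Phi_hx$ for $x$ and use (i) and (ii). Near $\partial\Omega$, the $C^{k+1}$ norm in $h$ of $f''(y^h)$ is $O(d^{\alpha-2})$ and that of $(\tilde\varphi\phi^2)^h$ is $O(d^3)$, so their product is bounded.

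Near the sphere write $x=(r+\sigma)\vartheta$, and take norms in $r$ with $\sigma$ and $\vartheta$ fixed. Put
$$\mathbf p=(y/\sigma,\ \tilde\varphi,\ \phi),\qquad\mathbf p_0=(y^0/\sigma,\ \tilde\varphi^0,\ \phi^0).$$
These take values in a fixed compact box in $(0,\infty)^3$. With $\Psi(p_1,p_2,p_3)=p_1^{\alpha-1}p_2p_3^2$, we have
$$F-F_0=K(\sigma)\big(\Psi(\mathbf p)-\Psi(\mathbf p_0)\big).$$
Here $y=\varepsilon\int_{r+\sigma}^rm(s)\tilde\varphi(s,x)\,ds$ and $\tilde\varphi$ is Lipschitz, so $|y-y^0|\le C\sigma^2$. With (i) and (ii), this gives
$$\|\mathbf p-\mathbf p_0\|_0\le C|\sigma|,\qquad\|\mathbf p\|_{k+1}+\|\mathbf p_0\|_{k+1}\le C/|\sigma|.$$
Furthermore,
$$\begin{aligned}\varepsilon^{-1}\partial_r(y-y^0)={}&m(r)\big[\tilde\varphi(r,x)-\tilde\varphi^0(r)\big]-m(r+\sigma)\big[\tilde\varphi^0(r+\sigma)-\tilde\varphi^0(r)\big]\\&+\int_{r+\sigma}^rm(s)\,\vartheta\cdot\nabla\tilde\varphi(s,x)\,ds-\big[M(r)-M(r+\sigma)\big]\partial_r\tilde\varphi^0(r).\end{aligned}$$
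By $(*_k)$ and (ii), each of the four terms has $C^k$ norm $O(|\sigma|)$. Hence $\|\mathbf p-\mathbf p_0\|_{k+1}\le C$. Now apply (5.10) to
$$\Psi(\mathbf p)-\Psi(\mathbf p_0)=(\mathbf p-\mathbf p_0)\cdot\int_0^1\nabla\Psi\big(\mathbf p_0+\lambda(\mathbf p-\mathbf p_0)\big)\,d\lambda.$$
We obtain $\|F-F_0\|_{k+1}\le C|\sigma|^{\alpha-1}$. This is integrable in $\sigma$, which proves (iii).

*(iv) Conclusion.* The fixed point satisfies $g=\chi_0(g-G''-H)$. Also $K*\rho-g$ is smooth on $J$, and $\Theta(t,t)$ is of class $C^{k+1}$ by (ii). So (iii) gives
$$\big(1-\chi_0+\chi_0\Theta(t,t)\big)\,g\in C^{k+1}.$$
The factor in front is positive, so $g\in C^{k+1}$. By Lemma 4.2, $\nu_g$ and hence $M$ belong to $C^{k+1+\mu}$. Together with (ii) this gives $(*_{k+\mu})$. Thus $M$ is smooth and $y\in\mathcal C^k$ for every $k$.

Given $x_0\in\Omega$, choose $t=M(r)$ in the interior of $I$ with $y_t(x_0)\ne0$. Write (5.7) at the parameter $M(r+h)$ and compose it with $\Phi_h$. This shows that $h\mapsto u\circ\Phi_h$ is smooth with values in $H^{-2}$ of a neighbourhood of $x_0$. Therefore $(b\cdot\nabla)^ju\in H^{-2}$ near $x_0$, for all $j$ and all admissible $b$.

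Choose admissible fields $b_1,\dots,b_N$ that are linearly independent at $x_0$. The operator $\sum_i(b_i\cdot\nabla)^{2j}$ is elliptic near $x_0$, so $u\in H^{2j-2}_{\rm loc}$ there for every $j$. Hence $u-u_*\in C_c^\infty(\omega)$. ∎

**Corollary 5.1** *Let $N\ge7$. Every $H^{-1}$-neighbourhood of every extremal control contains each of the following.*

*(a) For any nonempty compact $Z\subset\mathbb R$, a control $u\in C^\infty(\bar\Omega)$ with $\Sigma(u)$ homeomorphic to $Z$. In particular, $\Sigma(u)$ can be an arc or a Cantor set.*

*(b) A control in $C^\infty(\bar\Omega)$ with infinitely many strictly stable states.*

*(c) A segment of controls in $C^\infty(\bar\Omega)$, each having a strictly stable state, along which no continuous choice of a stable state exists.*

Proof: We apply Theorem 5.1 with suitable functions $\gamma$. For (a), rescale $Z$ into $(0,1)$ and take a smooth $\gamma\le0$ whose zero set is $Z$. For (b), take $\gamma$ with infinitely many zeros at which $\gamma'>0$.

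For (c), take $\gamma'>0$ on $[0,\frac14)\cup(\frac12,\frac34)$ and $\gamma'<0$ on $(\frac14,\frac12)\cup(\frac34,1]$, with
$$\gamma(\tfrac14)=\tfrac23,\qquad\gamma(\tfrac12)=\tfrac13,\qquad\gamma(\tfrac34)=2.$$
Every control $u+\lambda v$, $0\le\lambda\le1$, then has a strictly stable state. By (5.1), a continuous choice would give a continuous function $s(\lambda)$ that starts below $\frac14$, ends above $\frac12$ and avoids $(\frac14,\frac12)$. This is impossible. ∎

Extremal controls exist in every domain by Lemma 2.2. So Corollary 5.1(a) and Theorem 2.1 determine all topological types of nonempty sets $\Sigma(u)$ when $N\ge7$.
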